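\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\halve}{\mathrm{FairHalve}}
\newcommand{\makefair}{\mathrm{MakeFair}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Fair, Low-Cost Hierarchical Clustering by Repeated Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A hierarchical clustering is fair when each protected group is represented proportionally at every resolution. Ahmadian et al.\ [2020] gave the first fair approximation for Dasgupta's [2016] cost, and Knittel et al.\ [2023b] the first polylogarithmic one, by rebalancing and folding a given hierarchy. We give a much shorter proof of the latter result: cut the hierarchy into small subtrees, divide them into two halves using the pigeonhole principle, and recurse. This also lowers the loss in cost from $O(\log^2 n)$ to $O(\log n)$ and the running time from $O(n\log^2 n)$ to $O(n\log n)$. The general form of their theorem needs one correction. Read with constant parameters it promises a constant loss, and we show separately that no algorithm can achieve this.
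\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{hierarchical clustering} organizes data into nested clusters, from the whole dataset down to individual points. It lets a user choose the resolution after the clustering has been computed. When the points are people, however, any of these resolutions may end up separating them by a protected attribute.

\textit{Group fairness}, brought to flat clustering by \citet{chierichetti} and generalized by \citet{bercea}, guards against this by asking every cluster to have roughly the demographic makeup of the full dataset. For example, suppose a recruiter browses applicants by descending a hierarchy of skill profiles. If the hierarchy is fair, the recruiter sees a representative pool wherever the browsing stops.

We measure the quality of a hierarchy by the \textit{cost} of \citet{dasgupta}, which has an $O(\sqrt{\log n})$-approximation in the absence of fairness \citep{charikar}. The first fair algorithm, due to \citet{ahmadian}, has ratio $O(n^{5/6}\polylog(n))$. \citet{knittelA} allowed approximate proportions and reached $O(n^\delta\polylog(n))$ for any constant $\delta>0$. \citet{knittelB} then gave an algorithm, $\makefair$, for making any hierarchy fair and balanced while losing a factor of $O(\log^2 n)$. It repeatedly moves subtrees until the root has $h$ children of similar size, sorts and folds these children $k$ at a time for each color, and recurses. The analysis takes two tree operators and eight lemmas. Theirs is the only earlier argument for a polylogarithmic bound that we know of.

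\subsection{Our Contributions}

We show that a single step can do the work of both rebalancing and folding. If a cluster is split so that its size and all its color counts are nearly halved, then the split is both balanced and fair. If the split also keeps the small subtrees of the input intact, then it is cheap. The pigeonhole principle provides such a split.

\begin{theorem}[High-Level]\label{thm:high}
Fix the number of colors and any $\xi\in(0,1]$. A $\gamma$-approximation for cost on $n$ points can be turned, in $O(n\log n)$ time, into an $O(\gamma\log n)$-approximation in which every color's share of every non-singleton cluster is within $\xi$ of its share of the dataset. All splits are $O(1/\log n)$-relatively balanced.
\end{theorem}

This improves the high-level theorem of \citet{knittelB} by a factor of $\log n$ in both cost and time, and it gives a fair $O(\log^{3/2}n)$-approximation overall. The general form is Theorem~\ref{thm:main}. Its complete proof takes about a page (Appendix~\ref{sec:proofs}) and uses no outside results.

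Our statement differs from their general theorem in two ways. First, we obtain the guarantees with a different algorithm. Second, for all their parameters $h,k,\epsilon$ we recover their fairness, balance and running time, but our cost factor is $O(1/\epsilon+\log n)$ where they state $O(h/\epsilon)$ (Corollary~\ref{cor:params}). Ours is at least as good whenever $h/\epsilon=\Omega(\log n)$, which includes the setting behind their high-level theorem. For constant $h$ and $\epsilon$ we do not recover their statement, because it is false: a hierarchy with the stated cost and fairness need not exist (Section~\ref{sec:lower}).

Several ingredients come from earlier work. \citet{ahmadian} already extract small clusters from an unfair hierarchy. Working top-down and charging each edge once, at the split that separates it, is the approach of \citet{knittelA,knittelB}. Our signing lemma is a crude form of classical vector balancing \citep{barany}, proved by the differencing idea of \citet{karmarkar}, and recursive halving is standard in discrepancy theory \citep[see][]{doerr}. What we add is the observation that balancing the color counts of small subtrees removes the need for tree operators.

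\section{Preliminaries}

\subsection{The Vanilla Problem}

The input is a complete graph $G=(V,E,w)$ on $n\geq2$ points with nonnegative similarities $w$. A \textit{hierarchy} $T$ is a rooted tree with leaf set $V$ whose internal nodes have at least two children. We identify each node with its \textit{cluster}, the set of leaves below it. For an edge $e$, let $n_T(e)$ be the size of the smallest cluster containing both endpoints. Logarithms are base 2 unless marked otherwise.

\begin{definition}[\citet{dasgupta}]
The \textbf{cost} of $T$ is $\cost(T)=\sum_{e\in E}w(e)\,n_T(e)$.
\end{definition}

A \textit{$\gamma$-approximation} is a hierarchy whose cost is at most $\gamma$ times the vanilla optimum, that is, the minimum over all hierarchies, fair or not.

\subsection{Fairness and Balance Constraints}

Each point has one of $\lambda$ colors. For nonempty $C\subseteq V$, let $\ell(C)$ be the number of points of color $\ell$ in $C$, and let $p_\ell(C)=\ell(C)/|C|$ be their share. Write $c_\ell=p_\ell(V)$.

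\begin{definition}[\citet{knittelA}]
A hierarchy is \textbf{fair} for parameters $(\alpha_\ell,\beta_\ell)_{\ell\in[\lambda]}$ if $\alpha_\ell\leq p_\ell(C)\leq\beta_\ell$ for all colors $\ell$ and non-singleton clusters $C$, and no node has both a leaf child and a non-leaf child.
\end{definition}

\begin{definition}[\citet{knittelB}]
A cluster $C$ with $m$ children is \textbf{$\epsilon$-relatively balanced} if the size of each child is within $\epsilon|C|$ of $|C|/m$.
\end{definition}

\subsection{Blocks}

We access the input hierarchy only through the following partitions, which also appear in the analysis of \citet{charikar}.

\begin{definition}
For real $b\geq1$, let $\cP_T(b)$ be the set of maximal clusters of $T$ among those with at most $b$ points. We call its members \textbf{blocks}.
\end{definition}

Any two clusters are nested or disjoint, and every singleton is a cluster. Hence:
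\begin{itemize}
\itemsep0em
\item[(B1)] $\cP_T(b)$ is a partition of $V$, and it refines $\cP_T(b')$ whenever $b\leq b'$.
\item[(B2)] The endpoints of $e$ lie in different blocks of $\cP_T(b)$ if and only if $n_T(e)>b$.
\end{itemize}

\section{Main Algorithm}\label{sec:main}

Our algorithm has a single accuracy parameter $\eta$ and the following guarantees.

\begin{theorem}\label{thm:main}
Let $T$ be a $\gamma$-approximation on $n$ points with $\lambda$ colors, let $0<\eta\leq1/6$, and put $s=2^\lambda/\eta$. Then $\halve(V)$ (Algorithm~\ref{alg:main}) takes $O(\lambda n\log n)$ time and returns a hierarchy $T'$ such that:
\begin{enumerate}
\itemsep0em
\item $T'$ is an $s\gamma$-approximation.
\item $T'$ is fair whenever $\alpha_\ell\leq c_\ell-12\eta\log n$ and $\beta_\ell\geq c_\ell+12\eta\log n$ for all $\ell\in[\lambda]$.
\item Every internal node of $T'$ is $\eta$-relatively balanced.
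\end{enumerate}
\end{theorem}

Theorem~\ref{thm:high} is the case $\eta=\xi/(12\log n)$. We describe one split in Section~\ref{sec:split} and the recursion in Section~\ref{sec:recurse}. Section~\ref{sec:params} translates the result into the parameters of \citet{knittelB}. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Signing and Splitting}\label{sec:split}

Record the size and color counts of a set $B$ in the vector
\[v(B)=\bigl(|B|,\,(\ell(B))_{\ell\in[\lambda]}\bigr)\in\mathbb{Z}^{\lambda+1}.\]
Dividing a family of blocks evenly amounts to signing their vectors so that the sum is small. We can do this because two vectors in the same orthant of a cube centered at the origin have their difference in that cube.

\begin{lemma}\label{lem:sign}
For any $v_1,\dots,v_m\in[-b,b]^d$, there are signs $\sigma_i\in\{+1,-1\}$ with $\|\sum_i\sigma_iv_i\|_\infty\leq2^db$. They can be found in $O(dm+2^d)$ time.
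\end{lemma}

\begin{algorithm}[ht]
\caption{$\halve(C)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A set $C$, initially $V$. The hierarchy $T$ and $s=2^\lambda/\eta$ are the same in all calls.
\ENSURE A hierarchy on $C$.
\IF{$|C|\leq s$}
\RETURN a root whose children are the points of $C$
\ENDIF
\STATE Let $B_1,\dots,B_m$ be the blocks of $\cP_T(|C|/s)$ contained in $C$\label{ln:blocks}
\STATE Sign $v(B_1),\dots,v(B_m)$ by Lemma~\ref{lem:sign}
\STATE Let $C_+$ and $C_-$ be the unions of the blocks signed $+1$ and $-1$
\RETURN a root with subtrees $\halve(C_+)$ and $\halve(C_-)$
\end{algorithmic}
\end{algorithm}

The blocks on Line~\ref{ln:blocks} partition $C$ by (B1), since $C$ is either $V$ or a union of blocks for a larger threshold. Each half receives about half of every count, so its color shares are close to those of $C$.

\begin{lemma}\label{lem:split}
Each half $C'\in\{C_+,C_-\}$ satisfies $\bigl||C'|-|C|/2\bigr|\leq\eta|C|$, and $|p_\ell(C')-p_\ell(C)|\leq6\eta$ for every color $\ell$.
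\end{lemma}

\subsection{Recursive Halving}\label{sec:recurse}

Sizes shrink geometrically, so each cluster accumulates only $O(\log n)$ of the errors in Lemma~\ref{lem:split}. This gives fairness. For the cost, splitting $C$ separates only edges that run between blocks, and $T$ already charges these more than $|C|/s$ per unit of weight.

\begin{lemma}\label{lem:cost}
Every edge $e$ satisfies $n_{T'}(e)\leq s\cdot n_T(e)$.
\end{lemma}

Theorem~\ref{thm:main} follows from these three lemmas.

\subsection{Recovering the Original Parameters}\label{sec:params}

The main theorem of \citet[Section 3]{knittelB} treats $c=\min_\ell c_\ell$, and hence $\lambda\leq1/c$, as a constant. Its parameters are positive integers $h,k$ with $h\gg k^\lambda$ and a number $\epsilon$, which $\makefair$ requires to lie in $(0,\min(1/6,1/h))$. Write
\[
\rho_\ell^-=\frac{1-\epsilon}{(1+\epsilon)^2}\left(1-\frac{k(1+\epsilon)}{c_\ell h}\right),
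\qquad
\rho_\ell^+=\frac{1+\epsilon}{(1-\epsilon)^2}\left(1+\frac{1-\epsilon}{c_\ell k}\right).
\]
All we use of $h\gg k^\lambda$ is that each $\rho_\ell^-$ is positive. The theorem asserts a running time of $O(n\log n(h+\lambda\log n))$, together with:
\begin{itemize}
\itemsep0em
\item[(i)] an approximation factor of $O\bigl(\frac{h-1}{\epsilon}+\frac{1+\epsilon}{1-\epsilon}k^\lambda\bigr)\gamma$;
\item[(ii)] fairness whenever $\alpha_\ell\leq c_\ell(\rho_\ell^-)^{O(\log n)}$ and $\beta_\ell\geq c_\ell(\rho_\ell^+)^{O(\log n)}$;
\item[(iii)] $\epsilon$-relative balance at every internal node.
\end{itemize}

\begin{corollary}\label{cor:params}
For any such $h,k,\epsilon$, run $\halve$ with $\eta=\min\{\epsilon,\,c/(24\log n)\}$. It meets the time bound, (ii) with exponent $24\log n$, and (iii). Its approximation factor is
\[2^\lambda\max\left\{\frac1\epsilon,\frac{24\log n}{c}\right\}\gamma=O\left(\frac1\epsilon+\log n\right)\gamma,\]
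so it also meets (i) whenever $h/\epsilon=\Omega(\log n)$.
\end{corollary}

Their high-level theorem takes $h$ and $1/\epsilon$ of order $\log n$, so that $h/\epsilon$ has order $\log^2 n$. Note also that $2^\lambda\leq k^\lambda\leq h$ for $k\geq2$, so the term $2^\lambda/\epsilon$ hides no extra dependence on $\lambda$.

\section{Lower Bounds}\label{sec:lower}

This section explains the condition on $h/\epsilon$ in Corollary~\ref{cor:params}. Nothing in Section~\ref{sec:main} depends on it, and its proofs are in Appendix~\ref{sec:lowerproofs}.

Call a hierarchy on red and blue points \textit{mixed} if each of its non-singleton clusters contains both colors. The lower bound in (ii) is positive whatever the exponent, so any hierarchy satisfying (ii) is mixed. Even this weak property forces some edge to pay nearly a logarithmic factor.

\begin{proposition}\label{prop:edge}
For every integer $q\geq2$, there is a hierarchy $T$ on $n=q^{q+1}$ points, at least a quarter of them of each color, such that every mixed hierarchy $T'$ has an edge with $n_{T'}(e)>(q-1)\,n_T(e)$.
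\end{proposition}

This remains true if $T$ is refined to a binary tree, which only lowers $n_T(e)$. An adversary can concentrate the weight on the offending edge. Thus a deterministic algorithm that never reads the weights must lose a factor of $\Omega(\log n/\log\log n)$ to guarantee (ii). Both $\makefair$ and $\halve$ are of this kind. Reading the weights does not make the loss constant either.

\begin{proposition}\label{prop:total}
There are instances with $n\to\infty$ points, at least a quarter of them of each color, on which the ratio of the cost of the cheapest mixed hierarchy to the vanilla optimum tends to infinity.
\end{proposition}

Taking $\gamma=1$, we see that for constant $h,k,\epsilon$ no algorithm can guarantee both (i) and (ii), regardless of its running time.

\appendix

\section{Limitations}

As in \citet{knittelB}, the fairness we obtain is approximate. Our error is additive, so protecting a rare color requires a proportionally smaller $\eta$ and a proportionally larger cost factor. We report no experiments.

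We also do not determine the smallest possible loss. For deterministic algorithms that ignore the weights, it lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For general algorithms, our lower bound shows only that it is unbounded. In particular, we leave open whether some algorithm achieves (i)--(iii) when $h/\epsilon$ tends to infinity more slowly than $\log n$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
If $m\leq2^d$, any signs work. Otherwise two vectors $v_i,v_j$ lie in the same orthant, where zero counts as positive. Then $v_i-v_j\in[-b,b]^d$. Replace the pair by this difference and apply induction on $m$. If the difference receives sign $\sigma$, set $\sigma_i=\sigma$ and $\sigma_j=-\sigma$.

For the running time, insert the vectors into a table with one slot per orthant. When a vector's slot is occupied, empty the slot and insert the difference instead. There are fewer than $m$ subtractions, each taking $O(d)$ time. Undoing them in reverse order gives the signs.
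\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We have $v(C')-\frac12v(C)=\pm\frac12\sum_i\sigma_iv(B_i)$. By Lemma~\ref{lem:sign} with $d=\lambda+1$ and $b=|C|/s$, each coordinate of this vector has absolute value at most $2^\lambda|C|/s=\eta|C|$. The first coordinate gives the size bound, and so $|C'|\geq|C|/3$. With $p=p_\ell(C)\in[0,1]$,
\[
\bigl|\ell(C')-p|C'|\bigr|
=\Bigl|\bigl(\ell(C')-\tfrac12\ell(C)\bigr)-p\bigl(|C'|-\tfrac12|C|\bigr)\Bigr|
\leq2\eta|C|\leq6\eta|C'|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $C$ be the smallest cluster of $T'$ containing both endpoints of $e$, so that $n_{T'}(e)=|C|$. If $|C|\leq s$, we are done. Otherwise one endpoint is in $C_+$ and the other is in $C_-$. They then lie in different blocks of $\cP_T(|C|/s)$, and (B2) gives $n_T(e)>|C|/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying Lemma~\ref{lem:cost} by $w(e)$ and summing gives item~1. Item~3 holds by Lemma~\ref{lem:split} at nodes that are halved. At the other internal nodes, all children have size one.

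Each half has at most $2/3$ of its parent's points, so any cluster lies below at most $\log_{3/2}n\leq2\log n$ halvings. By Lemma~\ref{lem:split}, every non-singleton cluster $C$ therefore has $|p_\ell(C)-c_\ell|\leq12\eta\log n$. Each half also has more than $s/3>1$ points, so no node has both a leaf child and a non-leaf child. This proves item~2.

For the running time, first compute $v(B)$ for all clusters $B$ of $T$, bottom-up, in $O(\lambda n)$ time. A call on $C$ finds its blocks by descending in $T$ from the blocks its parent assigned to it, or from the root if $C=V$. This visits at most $2|C|$ nodes. Signing takes $O(\lambda|C|)$ time, because $m\leq|C|$ and $2^{\lambda+1}\leq s<|C|$. The calls at any one depth are on disjoint sets, so the total is $O(\lambda n\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:params}]
The time bound, (iii) and the approximation factor come directly from Theorem~\ref{thm:main}. For (ii), put $z=12\eta\log n/c_\ell\leq1/2$. Every share of color $\ell$ in a non-singleton cluster lies in $[c_\ell(1-z),c_\ell(1+z)]$. Since $\rho_\ell^->0$, we have $k<h<1/\epsilon$. Hence $\rho_\ell^-\leq1-\epsilon/c_\ell\leq e^{-\epsilon/c_\ell}$ and $\rho_\ell^+\geq1+\epsilon/c_\ell$. Using $\eta\leq\epsilon$ and Bernoulli's inequality,
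\[
(\rho_\ell^-)^{24\log n}\leq e^{-2z}\leq1-z
\qquad\text{and}\qquad
(\rho_\ell^+)^{24\log n}\geq1+2z\geq1+z.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lowerproofs}

\subsection{A Single Edge}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $T$ be the complete $q$-ary tree of height $q+1$. Declare the root \textit{live}. For each live cluster of height at least 2, declare one child \textit{dead} and the others live. Color the points in live clusters of height 1 red, and all other points blue. The red share is $(1-1/q)^q\in[1/4,1/2]$.

Suppose $n_{T'}(e)\leq(q-1)\,n_T(e)$ for all $e$, and let $\cQ_j=\cP_{T'}((q-1)q^j)$. By (B2), each block of $\cQ_j$ is a union of height-$j$ clusters of $T$. We claim that for $j=q+1,\dots,1$, some block of $\cQ_j$ is a union of live height-$j$ clusters.

For $j=q+1$, take $V$. Now let $j\geq2$, and let $C\in\cQ_j$ be a union of $m$ live clusters of height $j$. Among their children, exactly $m$ are dead and the rest are live. But $\cQ_{j-1}$ divides $C$ into at least $mq^j/((q-1)q^{j-1})>m$ blocks, so one of these contains only live children. This proves the claim. At $j=1$ it gives an all-red cluster of $T'$ with at least $q$ points, so $T'$ is not mixed.
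\end{proof}

\subsection{The Total Cost}

We make the red points cheap to split in halves and the blue points cheap to split in thirds. The color ratio in any hierarchy is nearly constant over long runs of scales, and powers of 2 and 3 cannot stay in step for that long. The idea is modeled on the study of bi-Lipschitz maps between Cantor sets \citep{cooper,falconer}.

\paragraph{The instance.}
Let $\theta=\log_32$ and let $N$ be large. Form $T$ by joining, under a common root, a complete binary tree on $2^N$ red points and a complete ternary tree on $3^{\lfloor N\theta\rfloor}$ blue points. Each color has share at least $1/4$. Give each edge $e$ weight $n_T(e)^{-2}$, plus an extra $N$ if its endpoints are sibling leaves of $T$. A point has at most $N+1$ proper ancestors, so $\sum_e1/n_T(e)\leq n(N+1)/2$. There are at most $n$ sibling edges, each with $n_T(e)\leq3$. Hence $\cost(T)\leq4nN$.

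For $C\subseteq V$, let $\partial(C)$ be the sum of $n_T(e)^{-2}$ over the edges with exactly one endpoint in $C$. Let $\|z\|$ be the distance from $z$ to the nearest integer. For $a\in\{2,3\}$ and $z\geq0$, put
\[F_a(z)=\sum_{j\in\mathbb{Z}}\|z/a^j\|\in[0,\infty],\qquad\text{so that }F_a(az)=F_a(z).\]

\begin{lemma}\label{lem:boundary}
If $\emptyset\neq C\neq V$ has $r$ red and $u$ blue points, then $\partial(C)\geq1/9$, and both $F_2(r)$ and $F_3(u)$ are at most $3\partial(C)+1$.
\end{lemma}

\begin{proof}
A minimal cluster of $T$ that meets both $C$ and its complement has a child inside $C$ and a child outside $C$. The edges between these children contribute at least $\min\{1/4,1/9,3/16\}$ to $\partial(C)$.

Now consider the color whose tree is $a$-ary. Suppose it has $a^H$ points, $z$ of them in $C$. For $1\leq j\leq H$, let $B$ range over the clusters of size $a^j$ in that tree, and put $f_B=|B\cap C|/a^j$. Then
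\[\|z/a^j\|\leq\sum_B\|f_B\|\leq2\sum_Bf_B(1-f_B).\]
Here $f_B(1-f_B)$ is $a^{-2j}$ times the number of edges within $B$ that leave $C$. Summing over $j$, each such edge $e$ contributes at most $2\sum_{j:\,a^j\geq n_T(e)}a^{-2j}\leq3n_T(e)^{-2}$. The terms of $F_a(z)$ with $j\leq0$ vanish, and those with $j>H$ sum to at most 1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:total}]
Fix $K\geq1$ and suppose that a mixed hierarchy $T'$ has $\cost(T')\leq KnN$. It suffices to reach a contradiction for all large $N$.

\medskip\noindent\textit{Step 1: constants depending only on $K$.}
Let $L=1000K$, $\delta=1/(2L^2)$, and $Z_a=\{z\in[\delta,3]:F_a(z)\leq L\}$. The set $Z_a$ is compact, because $F_a$ is a sum of nonnegative continuous functions. It is also countable. Indeed, if $z\in Z_a$ then $\|a^jz\|\to0$ as $j\to\infty$. Thus $\|a^{j+1}z\|=a\|a^jz\|$ for all large $j$, which forces $a^jz$ to be an integer for large $j$. It follows that
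\[Z=\{\log_3(z/z')\bmod1:\ z\in Z_2,\ z'\in Z_3\}\]
is a compact countable subset of $\mathbb{R}/\mathbb{Z}$. Cover it by a finite union $A$ of open arcs of total length less than $1/5$. Choose $\zeta>0$ so that $A$ contains every point within distance $\zeta$ of $Z$.

Since $\theta$ is irrational, the fraction of $\theta,2\theta,\dots,W\theta$ lying in an arc tends to the arc's length as $W\to\infty$, uniformly over arcs \citep[Chapters 1 and 2]{kuipers}. So we can fix $W$ such that, for every real $y$, at most $W/4$ of any $W$ consecutive integers $t$ satisfy $y-t\theta\in A$ modulo 1. Finally, let $g(p)=\log_3(p/(1-p))$. Choose $\tau>0$ so that $|g(p)-g(p')|\leq\zeta$ whenever $p,p'\in[\delta,1-\delta]$ and $|p-p'|\leq W\tau$.

\medskip\noindent\textit{Step 2: most clusters have special color counts.}
For large $N$, the interval $[\log L,N]$ contains $J=\lceil N/(2W)\rceil$ disjoint \textit{windows} of $W$ consecutive integers. Pick $t$ uniformly from their union and, independently, $x$ uniformly from $V$. Let $C=C_t(x)$ be the block of $\cP_{T'}(2^t)$ containing $x$, with $r$ red and $u$ blue points. Note that $C\neq V$, as $2^t<n$. Call $(x,t)$ \textit{good} if
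\[r,u\geq\delta2^t\qquad\text{and}\qquad F_2(r),F_3(u)\leq L.\]
We show that this has probability at least $3/4$. By (B2),
\[
\sum_{t\geq0}2^t\sum_{B\in\cP_{T'}(2^t)}\partial(B)
\leq2\sum_ew(e)\sum_{t\geq0:\,2^t<n_{T'}(e)}2^t\leq4\cost(T')\leq4KnN.
\]
Since $JW\geq N/2$, the mean of $2^t\partial(C)/|C|$ is at most $8K$. With probability at least $9/10$, this quantity is at most $80K$. In that case $\partial(C)\leq80K$, and Lemma~\ref{lem:boundary} gives $F_2(r),F_3(u)\leq L$ and $|C|\geq2^t/L$.

Call a point \textit{isolated} if it forms a singleton block of $\cP_{T'}(L)$. An edge from such a point to one of its siblings in $T$ contributes more than $NL$ to $\cost(T')$. So at most $2Kn/L=n/500$ points are isolated. Except with probability at most $1/250$, at most half of $C$ is isolated. The rest of $C$ is a union of non-singleton blocks of $\cP_{T'}(L)$, each containing both colors, and so $r,u\geq|C|/(2L)$. Thus $(x,t)$ is good with probability at least $9/10-1/250>3/4$.

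\medskip\noindent\textit{Step 3: special counts cannot persist.}
Let $p_t(x)$ be the red share of $C_t(x)$. If $(x,t)$ is good, then $p_t(x)\in[\delta,1-\delta]$, $r/2^t\in Z_2$ and $u/3^{\lfloor t\theta\rfloor}\in Z_3$. Therefore
\[g(p_t(x))-t\theta=\log_3(r/u)-t\theta\in Z\pmod1.\]
Call a window \textit{calm} for $x$ if $|p_{t+1}(x)-p_t(x)|\leq\tau$ for every $t$ in it. Suppose a calm window contains some $t_0$ with $(x,t_0)$ good, and let $y=g(p_{t_0}(x))$. Then every $t$ in the window with $(x,t)$ good has $y-t\theta\in A$ modulo 1. So a calm window contains at most $W/4$ good values of $t$.

The function $p_t$ is the orthogonal projection of the indicator of the red points onto the functions that are constant on the blocks of $\cP_{T'}(2^t)$. These subspaces are nested, so $\sum_{t\geq0}\mathbb{E}_x\bigl[(p_{t+1}(x)-p_t(x))^2\bigr]\leq1$. On average over $x$, then, at most $1/\tau^2$ of the $J$ windows fail to be calm. Hence $(x,t)$ is good with probability at most $1/4+1/(\tau^2J)$. For large $N$, this contradicts Step~2.
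\end{proof}

\end{document}
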